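\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\let\hat\widehat
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Ar}{\hat{\mathcal{A}}}
\newcommand{\Br}{\hat{\mathcal{B}}}
\newcommand{\Cr}{\hat{\mathcal{C}}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\Linf}{\mathcal{L}_\infty}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Interpolatory Necessary Conditions\\
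for $\Ltwo$-optimal Reduced-order Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the necessary conditions of Mlinari\'c and Gugercin for $\Ltwo$-optimal reduced-order modeling. It covers their general integral conditions and their bitangential Hermite conditions for parametric systems with Kronecker structure, discrete least squares, and stationary problems on an interval. As in their work, the reduced matrices are real and the data are symmetric under conjugation. The Hermite conditions concern diagonalizable pencils with poles off the integration set, and stable models in the Hardy space settings. We hold the optimal residual fixed and take its inner product with a varying reduced model. The result is a finite sum in the poles and residue directions, and the Hermite conditions say that its partial derivatives vanish. Their proof needs no matrix gradients, no lemma on gradients of Kronecker products, and no evaluation of integrals with multiple poles.
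\end{abstract}

\section{Introduction}

Optimal model order reduction is closely tied to rational interpolation. The best-known instance concerns linear time-invariant (LTI) systems. A stable reduced-order model (ROM) with simple poles that minimizes the $\Htwo$ error is a bitangential Hermite interpolant at the reflections of its own poles~\cite{ML67,GAB08,ABG10}. Mlinari\'c and Gugercin~\cite{MG22b} proved conditions of the same shape for three further problems: parametric LTI systems, discrete least-squares (LS) fitting, and stationary parametric models. Their derivation starts from matrix gradients and then evaluates a separate integral for each condition. Can the conditions be read off from one formula instead?

The setting of~\cite{MG22a,MG22b} is as follows. A function $y\colon\cP\to\CC^{n_o\times n_i}$ on a set $\cP\subseteq\CC^{n_p}$ with a measure $\mu$ is approximated by a structured ROM
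\begin{equation}\label{eq:rom}
  \hat y(p)=\Cr(p)\Ar(p)^{-1}\Br(p),\qquad
  \Ar=\sum_i\alpha_i\hat A_i,\quad
  \Br=\sum_j\beta_j\hat B_j,\quad
  \Cr=\sum_k\gamma_k\hat C_k.
\end{equation}
The sums are finite, $\alpha_i,\beta_j,\gamma_k$ are given scalar functions on $\cP$, and $\hat A_i,\hat B_j,\hat C_k$ are real matrices. We collect the unknowns in a vector $\theta\in\RR^m$ and write $\hat y_\theta$ for the corresponding ROM. Usually $\theta$ just lists the matrix entries. To include Kronecker products, we let the entries be any real polynomials in $\theta$. A ROM $\hat y=\hat y_{\theta_0}$ is called \emph{optimal} if $\theta_0$ is a local minimizer over $\RR^m$ of
\[
  \cJ(\theta)=\|y-\hat y_\theta\|^2,\qquad\text{where}\quad
  \langle f,g\rangle=\int_\cP\tr\bigl(g(p)^*f(p)\bigr)\dd\mu(p),\quad
  \|f\|^2=\langle f,f\rangle .
\]
Open constraints, such as stability, do not affect this notion.

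Our approach is to integrate first and differentiate afterwards. We freeze the optimal residual $R=y-\hat y$ and consider $\Psi(\theta)=\langle R,\hat y_\theta\rangle$. This function is stationary at $\theta_0$, even in complex directions. Unlike $\cJ$, it is additive over the terms of the ROM. For $\hat y_\theta(p)=\sum_j c_jb_j^*/(p-\lambda_j)$ it equals
\[
  \sum_j c_j^*F(\overline{\lambda_j})\,b_j,\qquad
  F(z)=\int_\cP\frac{R(p)}{\overline p-z}\dd\mu(p).
\]
Differentiating in $c_k^*$, $b_k$, and $\overline{\lambda_k}$ gives the right, left, and Hermite conditions. For a particular problem it remains only to recognize $F$.

The ingredients have a long history. Stationarity of $\Psi$ restates the orthogonality of the residual to the tangent space of the model class. This principle underlies Walsh's theorem (see the short argument in~\cite[Section~2]{LKD26}) and the conditions of~\cite{GAB08}. Variation of poles and residues appears in~\cite{ML67}; see also~\cite{HM20}. The proofs in~\cite{ABG10,BB23,RGPG25,TBG26} work in Hardy spaces and use a separate perturbation for each condition. Scalar models in reproducing kernel Hilbert spaces are treated in~\cite{DAKV26}, where derivatives are obtained by differentiating the reproducing identity. The correlation of a fixed residual with a moving atom is also familiar from dual certificates in sparse deconvolution~\cite{DP15}. For the scalar $\Htwo$ problem our argument is essentially the classical one.

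For general measures, the closest later work is~\cite{MBG23}, which is applied to parametric systems in~\cite{MBG24}. It extends the matrix gradients by Wirtinger calculus, projects them onto diagonal matrices, and interprets the outcome as orthogonality~\cite[Corollary~2.4 and Remark~2.5]{MBG23}. Optimality there is among complex diagonal models with independent entries. In~\cite{MG22b} it is among real models, and in the Kronecker case several terms share each pole. The function $\Psi$ handles both features directly.

The conditions below are due to~\cite{MG22b} and its predecessors. Our contribution is their derivation, which has four parts.
\begin{enumerate}
\item Under the symmetry and integrability assumptions of~\cite{MG22b}, one short lemma replaces the gradient theorem imported from~\cite{MG22a}. It yields the general conditions~\cite[Corollary~2.3]{MG22b} (Section~\ref{sec:prelim}).
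\item For stable diagonalizable ROMs, the $\Htwo$ conditions and the $\Htwo\otimes\Ltwo$ conditions~\cite[Theorem~3.3]{MG22b} follow from the Cauchy formula. The Kronecker gradient lemma~\cite[Lemma~3.2 and Appendix~A]{MG22b} is not needed (Section~\ref{sec:lti}).
\item For diagonalizable ROMs with no pole at a sampling point, the LS conditions~\cite[Theorem~4.1 and Corollary~4.2]{MG22b} follow by writing $F$ as a sum (Section~\ref{sec:ls}).
\item For diagonalizable ROMs with real poles outside the parameter interval, the stationary conditions~\cite[Theorem~5.1]{MG22b} follow from one partial fraction identity (Section~\ref{sec:stat}).
\end{enumerate}
Section~\ref{sec:conclusion} concludes. Apart from elementary analysis, the only outside result we use is the Cauchy formula for Hardy spaces, stated in~\eqref{eq:cauchy}.

\section{Preliminaries and General Conditions}\label{sec:prelim}

This section contains the whole optimality argument. We first show that $\Psi$ is stationary and then express this in terms of poles and residues.

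\subsection{Pairing with the Frozen Residual}

The following hypotheses are those of~\cite[Assumption~2.1]{MG22b}. We call a function $f$ \emph{symmetric} if $f(\overline p)=\overline{f(p)}$, and we put $\alpha=\sum_i|\alpha_i|$, $\beta=\sum_j|\beta_j|$, and $\gamma=\sum_k|\gamma_k|$.

\begin{assumption}\label{ass}
\textup{(a)} The set $\cP$ and the measure $\mu$ are invariant under conjugation, the functions $y,\alpha_i,\beta_j,\gamma_k$ are measurable and symmetric, and $y\in\Ltwo(\mu)$.

\textup{(b)} We have $\beta\gamma/\alpha\in\Ltwo(\mu)$ and, at $\theta=\theta_0$, $\alpha\Ar^{-1}\in\Linf(\mu)$.
\end{assumption}

\begin{lemma}\label{lem:frozen}
Let $\hat y=\hat y_{\theta_0}$ be optimal, let Assumption~\ref{ass} hold, and put $R=y-\hat y$. Then $\Psi(\theta)=\langle R,\hat y_\theta\rangle$ is defined for all $\theta\in\CC^m$ near $\theta_0$, and its differential at $\theta_0$ vanishes on all of $\CC^m$.
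\end{lemma}

\begin{proof}
With the convention $0/0=0$, write
\[
  \hat y_\theta=\frac{\beta\gamma}{\alpha}\,
  (\Cr_\theta/\gamma)\,(\Ar_\theta/\alpha)^{-1}\,(\Br_\theta/\beta).
\]
The scalar factor is in $\Ltwo$. The three quotients in parentheses are polynomials in $\theta$ with coefficients in $\Linf$, and the middle one has an inverse in $\Linf$ at $\theta_0$. By the Neumann series it remains invertible in $\Linf$ nearby, and
\begin{equation}\label{eq:expansion}
  \hat y_{\theta_0+h}=\hat y+Dh+O(|h|^2)\quad\text{in }\Ltwo,\qquad h\in\CC^m,
\end{equation}
with a complex-linear map $D$. Thus the differential of $\Psi$ is $h\mapsto\langle R,Dh\rangle$.

For real $h$, both $R$ and $Dh$ are symmetric, so the substitution $p\mapsto\overline p$ shows that $\langle R,Dh\rangle$ is real. Hence
\[
  \cJ(\theta_0+h)=\cJ(\theta_0)-2\langle R,Dh\rangle+O(|h|^2),\qquad h\in\RR^m.
\]
Optimality forces $\langle R,Dh\rangle=0$ for real $h$. Since $D$ is complex-linear, the same holds for complex $h$.
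\end{proof}

The lemma lets us move a complex pole without moving its conjugate, although optimality was assumed only among real models.

\subsection{Necessary Conditions in Matrix and Pole-residue Form}

In matrix coordinates, Lemma~\ref{lem:frozen} gives~\cite[Corollary~2.3]{MG22b}. We record this for completeness; nothing later depends on it.

\begin{corollary}\label{cor:matrix}
Let the ROM~\eqref{eq:rom} be optimal with respect to all entries of $\hat A_i,\hat B_j,\hat C_k$, and let Assumption~\ref{ass} hold. Put $\hat x=\Ar^{-1}\Br$ and $\hat x_d=\Ar^{-*}\Cr^*$. Then, for all $i,j,k$,
\[
  \int_\cP\overline{\gamma_k}\,(y-\hat y)\,\hat x^*\dd\mu=0,\qquad
  \int_\cP\overline{\beta_j}\,\hat x_d\,(y-\hat y)\dd\mu=0,\qquad
  \int_\cP\overline{\alpha_i}\,\hat x_d\,(y-\hat y)\,\hat x^*\dd\mu=0 .
\]
\end{corollary}

\begin{proof}
If $h$ changes only $\hat C_k$, $\hat B_j$, or $\hat A_i$, by a matrix $\Delta$, then $Dh$ in~\eqref{eq:expansion} is $\gamma_k\Delta\hat x$, $\beta_j\hat x_d^*\Delta$, or $-\alpha_i\hat x_d^*\Delta\hat x$, respectively. So $0=\langle R,Dh\rangle=\pm\tr(\Delta^*M)$ for every $\Delta$, where $M$ is the corresponding integral.
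\end{proof}

Now let $p$ be a scalar and $\hat y(p)=\hat C(p\hat E-\hat A)^{-1}\hat B$, with $\hat E,\hat A\in\RR^{r\times r}$. The unknowns are the entries of these four matrices. We call the ROM \emph{diagonalizable} if there are invertible $S,T\in\CC^{r\times r}$ with
\[
  S^*\hat ET=I,\qquad S^*\hat AT=\diag(\lambda_1,\dots,\lambda_r).
\]
This holds whenever $\hat y$ has $r$ distinct poles, as assumed in~\cite{MG22b}. We then have the pole-residue form
\begin{equation}\label{eq:pr}
  \hat y(p)=\sum_{j=1}^r\frac{c_jb_j^*}{p-\lambda_j},
\end{equation}
where $c_j$ are the columns of $\hat CT$ and $b_j^*$ are the rows of $S^*\hat B$. Conversely, with $\hat E,S,T$ held fixed, arbitrary complex data $(c_j,b_j,\lambda_j)$ are realized by
\begin{equation}\label{eq:realize}
  \hat A=S^{-*}\diag(\lambda_1,\dots,\lambda_r)T^{-1},\quad
  \hat B=S^{-*}[b_1\ \cdots\ b_r]^*,\quad
  \hat C=[c_1\ \cdots\ c_r]\,T^{-1}.
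\end{equation}

\begin{theorem}\label{thm:main}
Let $\mu$ be a Borel measure on a closed set $\cP\subset\CC$, both invariant under conjugation, with $\int_\cP(1+|p|)^{-2}\dd\mu<\infty$. Let $y\in\Ltwo(\mu)$ be symmetric, and let $\hat y$ be an optimal diagonalizable ROM~\eqref{eq:pr} with all $\lambda_j\notin\cP$. Define
\begin{equation}\label{eq:F}
  F(z)=\int_\cP\frac{y(p)-\hat y(p)}{\overline p-z}\dd\mu(p),\qquad z\notin\cP .
\end{equation}
Then, for $k=1,\dots,r$,
\begin{equation}\label{eq:main}
  F(\overline{\lambda_k})\,b_k=0,\qquad
  c_k^*F(\overline{\lambda_k})=0,\qquad
  c_k^*F'(\overline{\lambda_k})\,b_k=0 .
\end{equation}
\end{theorem}

\begin{proof}
The ratio $(1+|p|)/|p-z|$ is bounded on $\cP$, locally uniformly in $z\notin\cP$. Hence $F$ is holomorphic off $\cP$, and Assumption~\ref{ass} holds with $\alpha=1+|p|$ and $\beta=\gamma=1$. Keep $F$ fixed and vary the data $(c_j,b_j,\lambda_j)$ through~\eqref{eq:realize}. Then
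\[
  \Psi=\sum_{j=1}^r\Bigl\langle R,\frac{c_jb_j^*}{p-\lambda_j}\Bigr\rangle
      =\sum_{j=1}^r c_j^*F(\overline{\lambda_j})\,b_j .
\]
By Lemma~\ref{lem:frozen}, the derivatives of this sum with respect to $c_k^*$, $b_k$, and $\overline{\lambda_k}$ vanish at the optimal data. These are the three equations~\eqref{eq:main}.
\end{proof}

\section{Linear Time-invariant Systems: Hardy Space Norms}\label{sec:lti}

We now identify $F$ for particular measures. In a Hardy space it reproduces the residual, so the transfer function itself is interpolated.

\subsection{$\Htwo$-optimal Approximation}

Let $\CC_+$ and $\CC_-$ be the open right and left half-planes. The space $\Htwo(\CC_+)$ consists of the holomorphic matrix functions on $\CC_+$ whose $\Ltwo$ norms on vertical lines are uniformly bounded. Its norm is the $\Ltwo(\mu)$ norm of the boundary values, with $\cP=\ii\RR$ and $\mathrm{d}\mu=\mathrm{d}\omega/(2\pi)$. The Cauchy formula~\cite[Chapter~11]{Dur70} states that
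\begin{equation}\label{eq:cauchy}
  f(u)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{f(\ii\omega)}{u-\ii\omega}\dd\omega,
  \qquad f\in\Htwo(\CC_+),\quad u\in\CC_+ .
\end{equation}

\begin{corollary}\label{cor:h2}
Let $H\in\Htwo(\CC_+)$ be symmetric, and let $\hat H$ be an $\Htwo$-optimal diagonalizable ROM~\eqref{eq:pr} with all $\lambda_j\in\CC_-$. Then, for each $k$ and $u_k=-\overline{\lambda_k}$,
\begin{equation}\label{eq:h2}
  H(u_k)b_k=\hat H(u_k)b_k,\quad
  c_k^*H(u_k)=c_k^*\hat H(u_k),\quad
  c_k^*H'(u_k)b_k=c_k^*\hat H'(u_k)b_k .
\end{equation}
\end{corollary}

\begin{proof}
By~\eqref{eq:cauchy}, $F(z)=(H-\hat H)(-z)$ on $\CC_-$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
In discrete time, $\mu$ is normalized arc length on the boundary of the open unit disk $\DD$, and the poles lie in $\DD$. Let $H(p)=\sum_{n\ge1}H_np^{-n}$ with real square-summable coefficients, as for a real, stable, strictly proper system. Then $R(p)=\sum_{n\ge1}R_np^{-n}$. On the circle, $1/(\overline p-z)=\sum_{n\ge1}z^{n-1}p^n$ for $z\in\DD$, so $R(1/z)=zF(z)$. For an optimal diagonalizable ROM, \eqref{eq:main} and the product rule therefore give~\eqref{eq:h2} at $u_k=1/\overline{\lambda_k}$ for every nonzero pole.
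\end{remark}

\subsection{$\Htwo\otimes\Ltwo$-optimal Parametric Approximation}

Next let $p=(s,\xi)$, where $s$ is the frequency and $\xi$ is a parameter. The space $\Htwo(\CC_+\times\DD)$ consists of the functions $f(s,\xi)=\sum_{n\ge0}f_n(s)\xi^n$ with $\sum_n\|f_n\|_{\Htwo}^2<\infty$. The $\Htwo\otimes\Ltwo$ norm is the $\Ltwo(\mu)$ norm of the boundary values on $\cP=\ii\RR\times\partial\DD$, where $\mathrm{d}\mu=\mathrm{d}\omega\,\mathrm{d}\varphi/(4\pi^2)$ at $(s,\xi)=(\ii\omega,e^{\ii\varphi})$. In this space,
\begin{equation}\label{eq:cauchy2}
  f(u,v)=\int_\cP\frac{f(s,\xi)}{(u-s)(1-v\overline\xi)}\dd\mu,
  \qquad u\in\CC_+,\quad v\in\DD .
\end{equation}
Indeed, integration over the circle replaces $\xi^n$ by $v^n$, and~\eqref{eq:cauchy} applies to each $f_n$.

The ROMs of~\cite[Section~3.2]{MG22b}, which extend the scalar models of Grimm~\cite{Gri18}, are
\begin{equation}\label{eq:kron}
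  \hat H(s,\xi)=\hat C\bigl[(s\hat E-\hat A)\otimes(\xi\hat E_\xi-\hat A_\xi)\bigr]^{-1}\hat B .
\end{equation}
The pencils have orders $r$ and $r_\xi$, and $\theta$ lists the entries of the six real matrices. If the pencils are diagonalized by $(S,T)$ and $(S_\xi,T_\xi)$, with eigenvalues $\lambda_i$ and $\pi_j$, then
\begin{equation}\label{eq:pr2}
  \hat H(s,\xi)=\sum_{i=1}^r\sum_{j=1}^{r_\xi}
  \frac{c_{ij}b_{ij}^*}{(s-\lambda_i)(\xi-\pi_j)} .
\end{equation}
Here $c_{ij}$ are the columns of $\hat C(T\otimes T_\xi)$ and $b_{ij}^*$ are the rows of $(S\otimes S_\xi)^*\hat B$. Solving for $\hat A,\hat A_\xi,\hat B,\hat C$ as in~\eqref{eq:realize} realizes arbitrary complex data $(c_{ij},b_{ij},\lambda_i,\pi_j)$.

\begin{theorem}\label{thm:param}
Let $H\in\Htwo(\CC_+\times\DD)$ be symmetric. Let $\hat H$ be an $\Htwo\otimes\Ltwo$-optimal ROM~\eqref{eq:kron} with diagonalizable pencils and the form~\eqref{eq:pr2}, where $\lambda_i\in\CC_-$ and $|\pi_j|>1$. Put $R=H-\hat H$, $u_i=-\overline{\lambda_i}$, and $v_j=1/\overline{\pi_j}$. Then, for $k=1,\dots,r$ and $\ell=1,\dots,r_\xi$,
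\begin{subequations}
\begin{align}
  R(u_k,v_\ell)\,b_{k\ell}&=0,\label{eq:p1}\\
  c_{k\ell}^*\,R(u_k,v_\ell)&=0,\label{eq:p2}\\
  \sum_{j=1}^{r_\xi}v_j\,c_{kj}^*\,\frac{\partial R}{\partial s}(u_k,v_j)\,b_{kj}&=0,\label{eq:p3}\\
  \sum_{i=1}^{r}c_{i\ell}^*\,\frac{\partial R}{\partial\xi}(u_i,v_\ell)\,b_{i\ell}&=0.\label{eq:p4}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
Expanding the Kronecker product gives the form~\eqref{eq:rom}, with scalar functions $s\xi,-s,-\xi,1$ and matrices polynomial in $\theta$. On $\cP$ we have $\alpha=2(1+|s|)$ and $\beta=\gamma=1$. Since $1/\alpha\in\Ltwo$ and each $\alpha/((s-\lambda_i)(\xi-\pi_j))$ is bounded, Assumption~\ref{ass} holds.

Keep $R$ fixed and vary the data in~\eqref{eq:pr2}. On $\cP$,
\[
  \frac{1}{\overline{(s-\lambda_i)(\xi-\pi_j)}}
  =\frac{-v_j}{(u_i-s)(1-v_j\overline\xi)},
\]
so~\eqref{eq:cauchy2} gives
\begin{equation}\label{eq:psi2}
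  \Psi=-\sum_{i,j}v_j\,c_{ij}^*\,R(u_i,v_j)\,b_{ij}.
\end{equation}
This sum is stationary by Lemma~\ref{lem:frozen}. As $v_\ell\ne0$, its derivatives with respect to $c_{k\ell}^*$, $b_{k\ell}$, and $u_k$ give~\eqref{eq:p1}, \eqref{eq:p2}, and~\eqref{eq:p3}. Its derivative with respect to $v_\ell$ gives
\[
  \sum_i c_{i\ell}^*\,R(u_i,v_\ell)\,b_{i\ell}
  +v_\ell\sum_i c_{i\ell}^*\,\frac{\partial R}{\partial\xi}(u_i,v_\ell)\,b_{i\ell}=0 .
\]
The first sum vanishes by~\eqref{eq:p1}, which leaves~\eqref{eq:p4}.
\end{proof}

This proves~\cite[Theorem~3.3]{MG22b}, where symmetry of $H$ enters through the standing assumption. Formula~\eqref{eq:psi2} also explains why only the derivative conditions involve sums. Each direction occurs in a single term, whereas each pole occurs in a whole row or column of terms.

\section{Linear Time-invariant Systems: Sampled Data}\label{sec:ls}

We now replace the Lebesgue measure on the imaginary axis by finitely many point masses. Given samples $H_i=H(\ii\omega_i)$ and weights $\rho_i>0$, the cost is
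\begin{equation}\label{eq:ls}
  \cJ=\sum_{i=1}^N\rho_i\,\bigl\|H_i-\hat H(\ii\omega_i)\bigr\|_{\mathrm F}^2 .
\end{equation}

\begin{theorem}\label{thm:ls}
Let the family $(\ii\omega_i,H_i,\rho_i)_{i=1}^N$ be invariant under conjugation, up to order. Let $\hat H$ be a diagonalizable ROM~\eqref{eq:pr} that is optimal for~\eqref{eq:ls}, with no $\lambda_j$ at a sampling point. Define
\[
  G(s)=\sum_{i=1}^N\frac{\rho_iH_i}{s-\ii\omega_i},\qquad
  \hat G(s)=\sum_{i=1}^N\frac{\rho_i\hat H(\ii\omega_i)}{s-\ii\omega_i}.
\]
Then, for each $k$ and $u_k=-\overline{\lambda_k}$,
\[
  G(u_k)b_k=\hat G(u_k)b_k,\quad
  c_k^*G(u_k)=c_k^*\hat G(u_k),\quad
  c_k^*G'(u_k)b_k=c_k^*\hat G'(u_k)b_k .
\]
\end{theorem}

\begin{proof}
Take $\cP=\{\ii\omega_1,\dots,\ii\omega_N\}$, $\mu=\sum_i\rho_i\delta_{\ii\omega_i}$, and $y=H$. Then~\eqref{eq:F} reads $F(z)=(G-\hat G)(-z)$. Apply Theorem~\ref{thm:main}.
\end{proof}

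This is~\cite[Corollary~4.2]{MG22b}. Writing out the sums for $G$, $\hat G$, and their derivatives gives the three identities of~\cite[Theorem~4.1]{MG22b}.

\section{Stationary Problems on an Interval}\label{sec:stat}

Finally, let $\mu$ be the Lebesgue measure on $\cP=[a,b]$. In~\cite[Section~5]{MG22b}, the output of a model $(A_1+pA_2)x(p)=B$, $y(p)=Cx(p)$, and the output of its ROM are taken in the forms
\begin{equation}\label{eq:stat}
  y(p)=\Phi_0+\sum_{i=1}^n\frac{\Phi_i}{p-\nu_i},\qquad
  \hat y(p)=\hat C(\hat A_1+p\hat A_2)^{-1}\hat B
  =\sum_{j=1}^r\frac{c_jb_j^\T}{p-\lambda_j},
\end{equation}
with all quantities real. The ROM has the form~\eqref{eq:pr} with $\hat E=\hat A_2$ and $\hat A=-\hat A_1$. For real $z,\sigma\notin\{a,b\}$, put
\[
  L(z)=\ln\left|\frac{z-b}{z-a}\right|,\qquad
  f_\sigma(z)=\frac{L(z)-L(\sigma)}{z-\sigma}\quad(z\ne\sigma),\qquad
  f_\sigma(\sigma)=L'(\sigma)=\frac{b-a}{(\sigma-a)(\sigma-b)} .
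\]
The modified outputs introduced there are
\[
  Y(z)=L(z)\Phi_0+\sum_{i=1}^nf_{\nu_i}(z)\Phi_i,\qquad
  \hat Y(z)=\sum_{j=1}^rf_{\lambda_j}(z)\,c_jb_j^\T .
\]

\begin{theorem}\label{thm:stat}
Let $y$ and $\hat y$ be as in~\eqref{eq:stat}, with all $\nu_i,\lambda_j\in\RR\setminus[a,b]$, and let $\hat y$ be diagonalizable and optimal. Then, for $k=1,\dots,r$,
\[
  Y(\lambda_k)b_k=\hat Y(\lambda_k)b_k,\quad
  c_k^\T Y(\lambda_k)=c_k^\T\hat Y(\lambda_k),\quad
  c_k^\T Y'(\lambda_k)b_k=c_k^\T\hat Y'(\lambda_k)b_k .
\]
\end{theorem}

\begin{proof}
Let $z,\sigma\in\RR\setminus[a,b]$. We have $\int_a^b\mathrm{d}p/(p-z)=L(z)$, and so, for $z\ne\sigma$,
\[
  \int_a^b\frac{\mathrm{d}p}{(p-\sigma)(p-z)}
  =\frac1{z-\sigma}\int_a^b\Bigl(\frac1{p-z}-\frac1{p-\sigma}\Bigr)\dd p
  =f_\sigma(z).
\]
The first and last expressions are continuous in $z$, so they also agree at $z=\sigma$. Hence $F=Y-\hat Y$ on the open set $\RR\setminus[a,b]$, and therefore $F'=Y'-\hat Y'$ there. Apply Theorem~\ref{thm:main}.
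\end{proof}

This proves~\cite[Theorem~5.1]{MG22b}. The proof shows that, outside the interval, the modified outputs are the Cauchy transforms of $y$ and $\hat y$. In that form the conditions hold more generally. Theorem~\ref{thm:main} allows any real $y\in\Ltwo([a,b])$ and any optimal diagonalizable ROM with poles in $\CC\setminus[a,b]$, the interpolation points then being $\overline{\lambda_k}$.

\section{Conclusion}\label{sec:conclusion}

We obtained the necessary conditions of~\cite{MG22b}, under the hypotheses used there, from the stationarity of the inner product between the frozen residual and the ROM. For diagonalizable ROMs this inner product is a finite sum, whether or not the poles are distinct. Each setting then requires one identity for a Cauchy transform, and its Lagrange and Hermite conditions follow together. The position of the interpolation points reflects the form of $\overline p$ on the integration set: it is $-p$ on the imaginary axis, $1/p$ on the unit circle, and $p$ on a real interval.

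\begin{thebibliography}{DAKV26}

\bibitem[ABG10]{ABG10}
A.~C. Antoulas, C.~A. Beattie, and S.~Gugercin.
Interpolatory model reduction of large-scale dynamical systems.
In \emph{Efficient Modeling and Control of Large-Scale Systems}, pages 3--58. Springer, 2010.

\bibitem[BB23]{BB23}
A.~Borghi and T.~Breiten.
$\Htwo$ optimal rational approximation on general domains.
arXiv:2305.01511, 2023.

\bibitem[DAKV26]{DAKV26}
T.~D\'ozsa, A.~Angino, R.~Krause, and M.~Voigt.
Norm-optimal model order reduction in reproducing kernel Hilbert spaces.
arXiv:2610.28224, 2026.

\bibitem[DP15]{DP15}
V.~Duval and G.~Peyr\'e.
Exact support recovery for sparse spikes deconvolution.
\emph{Found. Comput. Math.}, 15:1315--1355, 2015. arXiv:1306.6909.

\bibitem[Dur70]{Dur70}
P.~L. Duren.
\emph{Theory of $H^p$ Spaces}. Academic Press, 1970.

\bibitem[GAB08]{GAB08}
S.~Gugercin, A.~C. Antoulas, and C.~Beattie.
$\Htwo$ model reduction for large-scale linear dynamical systems.
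\emph{SIAM J. Matrix Anal. Appl.}, 30(2):609--638, 2008.

\bibitem[Gri18]{Gri18}
A.~R. Grimm.
\emph{Parametric Dynamical Systems: Transient Analysis and Data Driven Modeling}.
PhD thesis, Virginia Tech, 2018.

\bibitem[HM20]{HM20}
J.~M. Hokanson and C.~C. Magruder.
$\Htwo$-optimal model reduction using projected nonlinear least squares.
\emph{SIAM J. Sci. Comput.}, 42(6):A4017--A4045, 2020.

\bibitem[LKD26]{LKD26}
S.~Lagauw, L.~Kayser, and B.~De Moor.
Porteous meets Walsh: Counting critical points for $\Htwo$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems.
arXiv:2611.00258, 2026.

\bibitem[MBG23]{MBG23}
P.~Mlinari\'c, P.~Benner, and S.~Gugercin.
Interpolatory $\Htwo$-optimality conditions for structured linear time-invariant systems.
arXiv:2310.10618, 2023.

\bibitem[MBG24]{MBG24}
P.~Mlinari\'c, P.~Benner, and S.~Gugercin.
Interpolatory necessary optimality conditions for reduced-order modeling of parametric linear time-invariant systems.
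arXiv:2401.10047, 2024.

\bibitem[MG22a]{MG22a}
P.~Mlinari\'c and S.~Gugercin.
$\Ltwo$-optimal reduced-order modeling using parameter-separable forms.
arXiv:2206.02929, 2022.

\bibitem[MG22b]{MG22b}
P.~Mlinari\'c and S.~Gugercin.
A unifying framework for interpolatory $\Ltwo$-optimal reduced-order modeling.
arXiv:2209.00714, 2022.

\bibitem[ML67]{ML67}
L.~Meier and D.~Luenberger.
Approximation of linear constant systems.
\emph{IEEE Trans. Autom. Control}, 12(5):585--588, 1967.

\bibitem[RGPG25]{RGPG25}
S.~Reiter, I.~V. Gosea, I.~Pontes Duff, and S.~Gugercin.
$\Htwo$-optimal model reduction of linear quadratic-output systems by multivariate rational interpolation.
arXiv:2505.03057, 2025.

\bibitem[TBG26]{TBG26}
C.~Tilki, T.~Breiten, and S.~Gugercin.
From interpolation to $\Htwo$ optimality: Model reduction for infinite-dimensional linear control systems.
arXiv:2604.12862, 2026.

\end{thebibliography}

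\end{document}
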